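# Sharp Moment Bounds for Sums of ψ-, φ′- and φ-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analysis with dependent data relies on moment bounds for sums of mixing random variables. Fu et al. (2023) proved such a bound for sub-Gaussian $\varphi$-mixing variables, introduced a two-sided coefficient $\varphi'$, and guessed that $\varphi'$ is closer to $\varphi$ than to $\psi$. We determine, up to constants, the largest $L_p$-norm of a sum of $n$ centered stationary variables with a prescribed marginal law, under a prescribed bound on $\psi$, on both $\varphi'$ and $\varphi$, or on $\varphi$ alone. The result covers every marginal, every $2\le p\le n$, and every mixing rate that is $O(k^{-r})$ for some $r>1$. It extends Latała's formula for independent sums, and the lower bounds come from explicit finitely dependent sequences. At the rate $e^{-k}$, the best Rosenthal constants in the three classes grow like $p/\log p$, $p/\log\log p$ and $p$, respectively. For sub-Gaussian variables with $\varphi(k)\le k^{-r}$, $r>1$, the bound $O(p\sqrt n\log n)$ of Fu et al. improves to $O(\sqrt{np}+p^{3/2})$ and no further.

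## 1 Introduction

The most basic generalization problem is to compare the training error of a fixed model with its expectation. The difference is a normalized sum $S_n/n$, where $S_n=Z_1+\dots+Z_n$ and the $Z_t$ are centered. Modern stability analyses are built on moment bounds for such sums (Bousquet et al., 2020). A bound on $\|S_n\|_p$ gives a deviation bound with failure probability $e^{-p}$, so the dependence on $p$ matters as much as the dependence on $n$. For i.i.d. variables the problem is solved: Latała (1997) showed that, for every marginal law and $2\le p\le n$,
$$\|S_n\|_p\asymp\sup_{2\le s\le p}\frac ps\Big(\frac np\Big)^{1/s}\|Z_1\|_s.\tag{1.1}$$

Fu et al. (2023) carried the stability analysis over to mixing data. Their starting point is the inequality
$$\|S_n\|_p\le(9+\log n)\,p\,\Delta_n\sqrt{2nb},\qquad\Delta_n=1+2\sum_{k\le n}\varphi(k),\tag{1.2}$$
for $\varphi$-mixing variables with $\Pr(|Z_t|>x)\le2e^{-x^2/b}$. They note that an earlier Rosenthal-type inequality for $\varphi$-mixing sequences leaves the dependence on $p$ unspecified. Their generalization bound also involves a new coefficient $\varphi'$, which measures the joint influence of the distant past and future on one observation. They control $\varphi'$ by the ratio coefficient $\psi$, and close with the guess that it behaves more like $\varphi$.

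This raises two questions. How far can moment bounds such as (1.2) be improved? Does the answer distinguish $\varphi'$ from $\varphi$ and $\psi$? We answer both for $2\le p\le n$ and for mixing rates that are $O(k^{-r})$ with $r>1$. Our contributions are as follows.

1. We construct stationary sequences with any given centered marginal whose sums satisfy (1.1) as a lower bound, with $p/s$ replaced by $p/R(s)$. Let $\tau_j$ be the lag at which the prescribed mixing rate reaches $e^{-j}$. Then $R(s)$ is $1+\max_{j\le s}j/\tau_j$ if $\varphi$ is constrained, $1+\sum_{j\le s}1/\tau_j$ if $\varphi'$ is constrained as well, and of order $s$ if $\psi$ is constrained.

2. We prove matching upper bounds. It follows that the worst cases for $\varphi$ and $\varphi'$ differ by a factor $O(\log p)$, while those for $\varphi'$ and $\psi$ can differ by a factor of order $p$. This confirms the guess of Fu et al. for moments of sums. The factor $\log p$ is attained, so $\varphi$ and $\varphi'$ are not interchangeable.

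3. We derive the optimal order of the Rosenthal constant, the sharp form of (1.2), and matching high-probability bounds on the generalization gap of a fixed model with a sub-Gaussian or sub-exponential loss.

Section 2 reviews earlier work. Sections 3 and 4 state the lower and upper bounds, Section 5 gives applications, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Moment inequalities.** The best constant in Rosenthal's inequality has order $p/\log p$ for independent variables (Johnson et al., 1985). Martingale versions with optimal constants are due to Hitczenko (1990) and Pinelis (1994). Moment and Rosenthal-type inequalities for mixing and other stationary sequences appear in Peligrad (1985), Shao (1995) and Merlevède & Peligrad (2013). These works aim at weak dependence assumptions for fixed $p$. Martingale approximation (Peligrad et al., 2007) already gives moment bounds of order $\sqrt n$ for stationary sequences, so removing $\log n$ from (1.2) is not in itself new. We know of no earlier analogue of (1.1), with matching lower bounds, for $\varphi$- or $\varphi'$-mixing classes.

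**Tail bounds for dependent data.** Samson (2000) proved Bernstein-type bounds for bounded $\varphi$-mixing variables. For unbounded variables the closest result is that of Merlevède et al. (2011), who treat stretched-exponential rates for a weaker coefficient. With sub-Gaussian tails and rate $e^{-k^\gamma}$, $\gamma<2$, their inequality leads to a term $p^{1/2+1/\gamma}$. Our upper bound in that special case is therefore essentially known when $1\le\gamma<2$. We show that it is optimal there, and that under $\varphi$-mixing the exponent stays at $3/2$ for slower rates, including algebraic ones. Long excursions at a large value are a familiar source of heavy tails for Markov chains (see Adamczak & Bednorz, 2016). Our example for $\varphi$ uses this mechanism. The example for $\varphi'$ needs a different cluster law.

**Algorithmic stability.** Mohri & Rostamizadeh (2010) developed stability bounds for mixing data. For i.i.d. data, nearly optimal high-probability bounds are due to Feldman & Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026) removed the remaining logarithm, and Dewasurendra (2026) gave a matching tail lower bound. That line of work sharpens the term containing the stability parameter. Our results concern the sampling term, which remains when that parameter is zero.

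## 3 Lower Bounds for Mixing Sequences

Let $(Z_t)_{t\in\mathbb Z}$ be real random variables, let $\mathcal F_i^j=\sigma(Z_t:i\le t\le j)$, and write $[n]=\{1,\dots,n\}$.

**Definition 1** (Mixing Coefficients). For $k\ge1$, let
$$\varphi(k)=\sup|\Pr(B|A)-\Pr(B)|,\qquad\psi(k)=\sup\Big|\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}-1\Big|,$$
with suprema over $t$, $A\in\mathcal F_{-\infty}^t$ and $B\in\mathcal F_{t+k}^\infty$. Following Fu et al. (2023), let
$$\varphi'(k)=\sup|\Pr(E|A\cap B)-\Pr(E)|,$$
with the supremum over $t$, $E\in\mathcal F_t^t$, $A\in\mathcal F_{-\infty}^{t-k}$ and $B\in\mathcal F_{t+k}^\infty$. Events giving a zero denominator are excluded.

**Definition 2** (Mixing Classes). A *profile* is a nonincreasing function $a:\{1,2,\dots\}\to[0,1]$ with $a(k)\le a_0k^{-r}$ for some $a_0>0$ and $r>1$. The classes $\mathcal P_\varphi$, $\mathcal P_{\varphi'}$ and $\mathcal P_\psi$ consist of the sequences that satisfy, for all $k\geq 1$, respectively,
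$$\varphi(k)\le a(k),\qquad\max\{\varphi(k),\varphi'(k)\}\le a(k),\qquad\psi(k)\le a(k).$$

We constrain both coefficients in $\mathcal P_{\varphi'}$ because the generalization bound of Fu et al. uses both. Since $\varphi\le\psi$, the bound $\varphi\le a$ holds in all three classes.

Let $\tau_j=\min\{k\ge1:a(k)\le e^{-j}\}$. For real $s\ge1$, with $j$ ranging over positive integers, define
$$R_\varphi(s)=1+\max_{j\le s}\frac j{\tau_j},\qquad R_{\varphi'}(s)=1+\sum_{j\le s}\frac1{\tau_j},\qquad R_\psi(s)=1+\lfloor s\rfloor.$$
The symbol $\star$ stands for any of $\varphi,\varphi',\psi$. The $\tau_j$ are nondecreasing, and $1/\tau_j\le(R_\varphi(s)-1)/j$ for $j\le s$. Hence, for $1\le s\le s'$,
$$R_\varphi\le R_{\varphi'}\le R_\psi,\qquad R_{\varphi'}(s)\le(1+\log s)R_\varphi(s),\qquad R_\star(s)\le R_\star(s')\le\frac{s'}{\lfloor s\rfloor}R_\star(s).\tag{3.1}$$
With $\mu_s=\sup_t\|Z_t\|_s$, the quantity that replaces the right side of (1.1) is
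$$\Lambda_\star(n,p)=\sup_{2\le s\le p}\frac p{R_\star(s)}\Big(\frac np\Big)^{1/s}\mu_s.$$

Our examples are i.i.d. sequences in which one value is occasionally copied onto a random cluster of nearby times.

**Example 1** (Random Copying). Fix a law $\nu$, an integer $L\ge2$, a number $0<\varepsilon\le1/(2L)$, and weights $u(1),u(2),\ldots\ge0$ with $\sum_xu(x)\le1/2$. For $C=\{t_1<\dots<t_N\}$ with $N\ge2$, put
$$w(C)=\prod_{i<N}u(t_{i+1}-t_i).$$
Let $v=u+u*u+u*u*u+\cdots$. Then $v(x)$ is the total weight of the sets with minimum $0$ and maximum $x$, and $\sum_xv(x)\le1$.

Take the following mutually independent variables for $t\in\mathbb Z$:

- a fair bit $\xi_t$ and a value $Y_t\sim\nu$;
- a set $\mathcal C_t\subseteq\{t+1,\dots,t+L\}$, which equals each $C$ with $|C|\ge2$ with probability $\varepsilon w(C)$, and is empty otherwise.

This is well defined because $\Pr(\mathcal C_t\ne\emptyset)\le\varepsilon L$. Time $t$ *opens the window* $\{t+1,\dots,t+L\}$ if $\xi_t=1$ and $\xi_{t+1}=\dots=\xi_{t+L}=0$. In that case $\mathcal C_t$ is called a *cluster*. Windows are disjoint. Set $Z_i=Y_{\min\mathcal C}$ if $i$ belongs to a cluster $\mathcal C$, and $Z_i=Y_i$ otherwise. The sequence $(Z_i)$ is stationary with marginal $\nu$.

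**Lemma 1.** *In Example 1, $\varphi(k)=\varphi'(k)=0$ for $k\ge2L$. For every $k\ge1$,*
$$\varphi(k)\le6\varepsilon L+2\sum_{x\ge k}v(x).$$
*If $u$ is everywhere positive, then also*
$$\varphi'(k)\le\max\Big\{2\varepsilon L,\ 2\sup_{x\ge k}v(x),\ \sup_{x,y\ge k}\frac{v(x)v(y)}{u(x+y)}\Big\}.$$

**Theorem 2** (Lower Bound). *There is an absolute constant $c>0$ with the following property. For every profile, every $\star$, all $2\le p\le n$, and every centered law $\nu$ with finite $p$-th moment, some stationary sequence in $\mathcal P_\star$ with marginal $\nu$ satisfies*
$$\|S_n\|_p\ge c\,\Lambda_\star(n,p).$$
*The sequence is either i.i.d. or an instance of Example 1. It may depend on $n$ and $p$.*

Both results are proved in Section A.

**Remark 1.** For $\varphi$ it suffices to support $u$ on $\{1\}$, so that clusters are intervals. This choice fails for $\varphi'$, because equal values at times $-k$ and $k$ can then reveal $Z_0$. To keep $\varphi'$ small, a cluster seen on both sides of a gap must be much more likely to jump the gap than to visit its middle. We achieve this with
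$$u(x)=\frac{e^{-g(x)}}{50x^2},\qquad g(x)=\sum_{j\le s}\min\{x/\tau_j,1\}.\tag{3.2}$$
Weights with $u*u\le Cu$ are classical in the theory of subexponential distributions (Chover et al., 1973). In (3.2), the $j$-th term of $g$ gains a factor $e^{-1}$ in $\varphi'(k)$ once $k\ge\tau_j$. It costs a factor $e^{-1/\tau_j}$ for each step of an unbroken cluster. Adding these costs gives $R_{\varphi'}$.

## 4 Matching Upper Bounds

The next theorem, proved in Section B, does not require stationarity.

**Theorem 3** (Upper Bound). *Let $(Z_t)\in\mathcal P_\star$ be centered, and let $2\le p\le n$. Then*
$$\|S_n\|_p\le C\,\Lambda_\star(n,p),$$
*where $C$ depends only on $a_0$ and $r$.*

Let $M_\star(n,p,\nu)$ be the supremum of $\|S_n\|_p$ over stationary sequences in $\mathcal P_\star$ with centered marginal $\nu$. For $2\le p\le n$, Theorems 2 and 3 give
$$M_\star(n,p,\nu)\asymp\sup_{2\le s\le p}\frac p{R_\star(s)}\Big(\frac np\Big)^{1/s}\|Z_1\|_s,\tag{4.1}$$
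with constants independent of $n$, $p$ and $\nu$.

**Remark 2.** By (3.1), $M_{\varphi'}\le M_\varphi\le C(\log p)M_{\varphi'}$. Corollary 5 below shows that the factor $\log p$ is attained for $a(k)=e^{-k}$, Gaussian $\nu$ and $p=n$. For $a(k)=k^{-r}$ we have $M_\varphi\asymp M_{\varphi'}$ for every marginal. For that profile, $M_{\varphi'}/M_\psi$ has order $p$ when $\nu$ is the Laplace law and $p=n$.

**Remark 3.** Bounding the contributions of different magnitudes separately would lose a factor equal to the number of scales. We instead extract from the sample one well-separated set of large values, called a certificate, which accounts for all scales at once. For $\varphi$ we expose its points in time order. For $\varphi'$ we may expose them from coarse to fine, inserting each point between those already exposed. This freedom turns the maximum in $R_\varphi$ into the sum in $R_{\varphi'}$.

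## 5 Applications

We now evaluate (4.1) in three settings. Proofs are in Section C. We write $x\vee y=\max\{x,y\}$.

### 5.1 Rosenthal and Bennett Inequalities

Let $C_\star(p)$ be the least constant such that
$$\|S_n\|_p\le C_\star(p)\big(\sqrt n\,\|Z_1\|_2+n^{1/p}\|Z_1\|_p\big)$$
for all $n\ge p$ and all centered stationary sequences in $\mathcal P_\star$.

**Corollary 4.** *Let $p\ge2$.*

*(a) We have $C_\star(p)\asymp p/R_\star(2\vee\log p)$.*

*(b) Let $1\le\sigma^2\le p\le n$. The supremum of $\|S_n\|_p$ over centered stationary sequences in $\mathcal P_\star$ with $|Z_1|\le1$ and $n\mathbb EZ_1^2\le\sigma^2$ has order $p/R_\star(2\vee\log(p/\sigma^2))$.*

**Remark 4.** We always have $C_\psi(p)\asymp p/\log p$. For the other classes, the orders for large $s$ and $p$ are as follows.

| $a(k)$ | $R_\varphi(s)$ | $R_{\varphi'}(s)$ | $C_\varphi(p)$ | $C_{\varphi'}(p)$ |
|---|---|---|---|---|
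| $k^{-r}$ with $r>1$, or $e^{-k^\gamma}$ with $0<\gamma<1$ | $1$ | $1$ | $p$ | $p$ |
| $e^{-k}$ | $1$ | $\log s$ | $p$ | $p/\log\log p$ |
| $e^{-k^\gamma}$ with $\gamma>1$ | $s^{1-1/\gamma}$ | $s^{1-1/\gamma}$ | $p/(\log p)^{1-1/\gamma}$ | $p/(\log p)^{1-1/\gamma}$ |

If $a$ is everywhere positive, then $\tau_j\to\infty$ and $R_{\varphi'}(s)=o(s)$. Thus $\mathcal P_\varphi$ and $\mathcal P_{\varphi'}$ have the independent order $p/\log p$ if and only if $a$ is eventually zero. Part (b) shows that the three classes differ even for bounded variables.

### 5.2 Sub-Gaussian and Sub-Exponential Variables

For $\theta>0$ define
$$\Psi_\star(n,p)=\sqrt{np}+p\sup_{2\le s\le p}\frac{s^\theta}{R_\star(s)}.$$
Up to scaling, the condition $\mu_s\le s^\theta$ describes sub-Gaussian variables for $\theta=1/2$ and sub-exponential variables for $\theta=1$.

**Corollary 5.** *Let $2\le p\le n$. Every centered sequence in $\mathcal P_\star$ with $\mu_s\le s^\theta$ for all $s\ge2$ satisfies $\|S_n\|_p\le C\Psi_\star(n,p)$. If $\nu$ is centered and $Z\sim\nu$ satisfies*
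$$c_0s^\theta\le\|Z\|_s\le s^\theta\qquad(s\ge2)\tag{5.1}$$
*for some $c_0>0$, then $M_\star(n,p,\nu)\asymp\Psi_\star(n,p)$. The constants depend only on $a_0,r,\theta,c_0$.*

**Remark 5.** Take $\theta=1/2$, the setting of (1.2) with $b\asymp1$. The sharp orders are as follows.

1. For $\psi$-mixing, the order is $\sqrt{np}$, as for independent variables.
2. For $a(k)=k^{-r}$ with $r>1$, it is $\sqrt{np}+p^{3/2}$ in both $\mathcal P_\varphi$ and $\mathcal P_{\varphi'}$. Setting $p=n$ shows that no bound of the form $o(p)\sqrt n$ holds uniformly, even for exactly Gaussian marginals.
3. For $a(k)=e^{-k}$, it is $\sqrt{np}+p^{3/2}$ in $\mathcal P_\varphi$ and $\sqrt{np}+p^{3/2}/\log p$ in $\mathcal P_{\varphi'}$.
4. For $a(k)=e^{-k^\gamma}$, either of these two classes has order $\sqrt{np}$ throughout $2\le p\le n$ if and only if $\gamma\ge2$.

### 5.3 Generalization with Unbounded Losses

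Let $(z_t)$ be stationary and let $f$ be a loss function. Put $F_S(\mathbf w)=\frac1n\sum_{t=1}^nf(\mathbf w;z_t)$, and let $F(\mathbf w)=\mathbb Ef(\mathbf w;z_1)$ be the risk under the stationary marginal. For a fixed model $\mathbf w$, the centered losses $Z_t=f(\mathbf w;z_t)-F(\mathbf w)$ inherit any mixing bound on the data.

**Corollary 6.** *Let $\nu$ be centered and satisfy (5.1). There are $c,C,\delta_0>0$, depending only on $a_0,r,\theta,c_0$, such that the following holds for $e^{-n}\le\delta\le\delta_0$. If the centered losses belong to $\mathcal P_\star$ and have marginal $\nu$, then with probability at least $1-\delta$,*
$$|F(\mathbf w)-F_S(\mathbf w)|\le C\,\Psi_\star(n,\log(1/\delta))/n.$$
*For some such sequence, the gap is at least $c\,\Psi_\star(n,\log(1/\delta))/n$ with probability at least $\delta$.*

**Remark 6.** An algorithm that always returns $\mathbf w$ is uniformly stable with parameter zero. Hence any stability bound on the absolute gap for sub-exponential losses must allow for a term $\log^2(1/\delta)/n$ under $\varphi(k)\le e^{-k}$. If $\varphi'(k)\le e^{-k}$ as well, the necessary term is $\log^2(1/\delta)/(n\log\log(1/\delta))$. Under $\psi$-mixing the corresponding term is $\log(1/\delta)/n$.

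## 6 Conclusions

For profiles that are $O(k^{-r})$ with $r>1$, and for $2\le p\le n$, we determined the worst-case $p$-th moment of a stationary mixing sum for every centered marginal. Up to constants, the dependence enters only through $R_\star$. In this problem $\varphi'$ lies within a logarithmic factor of $\varphi$ and can be far from $\psi$.

Our results concern sums. They do not decide whether $\varphi'$ can be replaced by $\varphi$ in the bounded-loss stability theorem of Fu et al. It would also be interesting to find the analogue of (4.1) for $\mathcal P_{\varphi'}$ when the mixing rate is not summable.

## A Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The variable $Z_t$ is a function of $(\xi_i,Y_i,\mathcal C_i)$ for $t-L\le i\le t+L-1$. Hence both coefficients vanish for $k\ge2L$.

For $O\subseteq\mathbb Z$, define the *trace* of a cluster $\mathcal C$ to be $\mathcal C\cap O$ if this set has at least two points, and a blank symbol otherwise. Let $\mathcal G$ be generated by all bits, the traces in all windows, and $(Z_t)_{t\in O}$.

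Given the bits and clusters, $(Z_t)_{t\in O}$ consists of one independent $\nu$-sample for each nonblank trace and one for each remaining point of $O$. This law depends only on the traces. Therefore, given $\mathcal G$, each cluster has its original law conditioned on its own trace. In particular, a cluster with blank trace is nonempty with conditional probability at most $\varepsilon L/(1-\varepsilon L)\le2\varepsilon L$.

*The coefficient $\varphi'$.* Take $O=\{t:|t|\ge k\}$. Let $D$ be the event that $0$ belongs to a cluster meeting $O$. Outside $D$, the variable $Z_0$ has law $\nu$ given the bits, the clusters and $(Z_t)_{t\in O}$. Thus $\varphi'(k)\le\operatorname{ess\,sup}\Pr(D|\mathcal G)$.

This conditional probability is zero if $0$ is in no window, and at most $2\varepsilon L$ if its window has blank trace. Suppose instead that the trace is a set $T$. The clusters with this trace have total weight at least $w(T)$, since $T$ is one of them. We bound the weight of those that contain $0$.

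- If $T$ has points on both sides of $0$, let $-x$ and $y$ be the nearest ones. Then $x,y\ge k$, and the weight is at most $w(T)v(x)v(y)/u(x+y)$.
- If $T$ lies on one side, at distance $x\ge k$ from $0$, the weight is at most $w(T)v(x)(1+\sum_yv(y))\le2w(T)v(x)$.

Dividing by $w(T)$ gives the bound on $\varphi'$.

*The coefficient $\varphi$.* Take $O=\{t\le0\}$. Define $(Z_t^*)_{t\ge1}$ in the same way as $(Z_t)$, but using only windows opened at times $\ge L$. It depends only on $(\xi_i,\mathcal C_i)_{i\ge L}$ and $(Y_i)_{i\ge1}$, so it is independent of $\mathcal F_{-\infty}^0$. The two sequences agree on $[k,\infty)$ outside the event $D$ that the cluster of a window opened before time $L$ meets $[k,\infty)$.

At most two windows can cause $D$. One is opened in $[0,L-1]$, and its cluster is nonempty with conditional probability at most $\varepsilon L$. The other contains $0$. If its trace is blank, it contributes at most $2\varepsilon L$. If its trace is $T$, the clusters extending $T$ into $[k,\infty)$ have total weight at most $w(T)\sum_{x\ge k}v(x)$. Hence
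$$\Pr(D|\mathcal G)\le\zeta:=3\varepsilon L+\sum_{x\ge k}v(x).$$
Conditionally on any $A\in\mathcal F_{-\infty}^0$, the law of $(Z_t)_{t\ge k}$ is therefore within total variation distance $\zeta$ of the law of $(Z^*_t)_{t\ge k}$. The same holds unconditionally, so $\varphi(k)\le2\zeta$. ∎

The next lemma is the lower half of Corollary 2 in Latała (1997). It is stated there for symmetric variables, and symmetrization extends it to centered ones at the cost of a factor $2$.

**Lemma A.1** (Latała, 1997). *Let $V_1,\dots,V_m$ be i.i.d. and centered, and let $2\vee(p/m)\le s\le p$. Then, for an absolute constant $c>0$,*
$$\Big\|\sum_{i\le m}V_i\Big\|_p\ge c\,\frac ps\Big(\frac mp\Big)^{1/s}\|V_1\|_s.$$

*Proof of Theorem 2.* Fix $s\in[2,p]$ and write $R=R_\star(s)$. It suffices to find a sequence with $\|S_n\|_p\ge c(p/R)(n/p)^{1/s}\mu_s$, since we can then choose $s$ to nearly attain the supremum.

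Put $L=\lfloor s/(3R)\rfloor$. If $L\le1$, then $s<6R$, and an i.i.d. sequence suffices by Lemma A.1. This covers $\star=\psi$. Assume from now on that $L\ge2$, so $s\ge6$. We use Example 1 with $\varepsilon=e^{-s}/(12L)$.

**Step 1: mixing.** Only lags $k<2L$ need checking. Since $R\ge1+\lfloor s\rfloor/\tau_{\lfloor s\rfloor}\ge s/\tau_{\lfloor s\rfloor}$, these lags satisfy $k<\tau_{\lfloor s\rfloor}$. Fix one, and put $\lambda=\lfloor\log(1/a(k))\rfloor$. Then
$$a(k)\ge e^{-s},\qquad a(k)\ge e^{-\lambda-1},\qquad\lambda\le s,\qquad\tau_j\le k\ \text{ for }1\le j\le\lambda.\tag{A.1}$$
We will choose $u$ so that
$$u(1)\ge e^{-R}/50,\qquad\sum_{x\ge k}v(x)\le e^{-\lambda}/11.\tag{A.2}$$
Lemma 1 then gives $\varphi(k)\le e^{-s}/2+2e^{-\lambda}/11\le a(k)$.

For $\star=\varphi$, let $u(1)=e^{-R}/50$ and $u(x)=0$ for $x\ge2$. Then $v(x)=u(1)^x$, so $\sum_{x\ge k}v(x)\le e^{-Rk}/49$. If $\lambda\ge1$, the definition of $R_\varphi$ gives $\lambda\le R\tau_\lambda\le Rk$. This proves (A.2).

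For $\star=\varphi'$, take the weights (3.2). The function $g$ is subadditive and $g(1)=R-1$. By (A.1), each $j\le\lambda$ contributes $1$ to each of $g(x)$, $g(y)$ and $g(x+y)$ when $x,y\ge k$. The other terms of $g$ are nonnegative and subadditive, so
$$g(x)\ge\lambda,\qquad g(x)+g(y)-g(x+y)\ge\lambda\qquad(x,y\ge k).$$
Splitting the sum at $x/2$ gives $\sum_{0<y<x}y^{-2}(x-y)^{-2}\le(8/x^2)(\pi^2/6)\le14/x^2$. With subadditivity, this yields $u*u\le u/2$, and hence $v\le2u$. Therefore
$$\sum_{x\ge k}v(x)\le\frac{\pi^2}{150}e^{-\lambda}\le\frac{e^{-\lambda}}{11},$$
which proves (A.2). Moreover, for $x,y\ge k$,
$$\frac{v(x)v(y)}{u(x+y)}\le\frac4{50}\Big(\frac1x+\frac1y\Big)^2e^{-\lambda}\le e^{-\lambda-1}.$$
All three terms in the bound on $\varphi'(k)$ in Lemma 1 are thus at most $a(k)$.

**Step 2: moments.** Let $m=\lfloor n/(L+1)\rfloor$ and $t_i=(i-1)(L+1)+1$ for $i\in[m]$. Since $L+1\le s/2$, we have $m\ge n/s\ge p/s$. Let $I_i$ indicate that $t_i$ opens a window whose cluster is the whole window. The $I_i$ are i.i.d. and independent of $(Y_t)$. Using $L\le RL\le s/3$ and $s\ge6$,
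$$\Pr(I_i=1)=2^{-L-1}\varepsilon\,u(1)^{L-1}\ge\frac{e^{-s-RL}100^{-L}}{24L}\ge e^{-4s}.$$
Given the bits and clusters, $S_n$ is a linear combination of the independent centered variables $Y_t$. The coefficient of $Y_{t_i+1}$ is $L$ whenever $I_i=1$. Integrating out the other terms by Jensen's inequality and applying Lemma A.1 gives
$$\|S_n\|_p\ge L\Big\|\sum_{i\le m}I_iY_{t_i+1}\Big\|_p\ge cL\,\frac ps\Big(\frac n{sp}\Big)^{1/s}e^{-4}\mu_s.$$
Finally, $L\ge s/(6R)$ and $s^{-1/s}\ge1/2$. ∎

## B Proof of Theorem 3

In this section, constants depend only on $a_0$ and $r$. Write $R=R_\star$ and $q=\lfloor p\rfloor$, so $R(q)=R(p)$. When $\star=\psi$ we redefine $\tau_j=1$ for all $j$. Then $R_\psi$ is given by the formula for $R_\varphi$.

We may assume $0<\Lambda_\star(n,p)<\infty$ and rescale so that $\Lambda_\star(n,p)=p$. The goal is $\|S_n\|_p\le Cp$. Put $m=\lceil n/p\rceil\le2n/p$, and cut $[n]$ into $N_0\le2p$ consecutive *blocks* of length at most $m$. The normalization gives
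$$m\,\mathbb E|Z_t|^s\le2R(s)^s\qquad(2\le s\le p).\tag{B.1}$$
In particular $m\,\mathbb EZ_t^2\le18$.

Let $\kappa=(r-1)/(2r)$ and $\eta=\kappa/12$. Since $r(1-\kappa)>1$, there is an integer $d\geq1$ with $\sum_{k\ge d}(a_0k^{-r})^{1-\kappa}\le\eta$. For $\star\ne\psi$, writing $a=a^\kappa a^{1-\kappa}$ gives
$$\sum_{k\ge d\tau_j}a(k)\le\eta e^{-\kappa j}\qquad(j\ge1).\tag{B.2}$$
Next choose a constant $K\ge1$ so large that
$$m\Pr(|Z_t|>KR(j))\le\eta e^{-\kappa j}\qquad(1\le j\le q).\tag{B.3}$$
This is possible because, by (B.1), the left side is at most $18/K^2$ for $j=1$ and at most $2K^{-j}$ for $j\ge2$.

We will use the following fact twice:
$$X\ge0,\quad\mathbb Ee^{cX}\le e^{Cp}\quad\Longrightarrow\quad\|X\|_{2p}\le(C+2)p/c.\tag{B.4}$$
Indeed, Markov's inequality shows that $cX$ is stochastically dominated by $Cp$ plus a standard exponential variable.

The first lemma treats small values. It uses the dyadic variance estimate of Ibragimov (1975) and an Ottaviani-type argument, as in Peligrad (1985).

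**Lemma B.1.** *Let $U_t$ be $Z_t\mathbb I_{[|Z_t|\le KR(1)]}$ minus its mean. Then $\|\sum_{t=1}^nU_t\|_p\le Cp$.*

*Proof.* We have $|U_t|\le4K$ and $\|U_t\|_2\le\sqrt{18/m}$. Square-integrable functions of the past and future at lag $k$ have correlation at most $2\sqrt{\varphi(k)}$ (see Bradley, 2005).

Let $x_i$ be the supremum of the $L_2$-norms of sums of at most $2^i$ consecutive $U_t$, and put $g_i=\lceil2^{i/3}\rceil$. Split a sum of at most $2^{i+1}$ terms into its first $2^i$ terms, the next $g_i$ terms and the rest, allowing shorter or empty pieces. This gives
$$x_{i+1}\le\big(2+4\sqrt{a(g_i)}\big)^{1/2}x_i+g_i\sqrt{18/m}.$$
Both $\sum_i\sqrt{a(g_i)}$ and $\sum_ig_i2^{-i/2}$ are bounded, so $x_i\le C\sqrt{2^i/m}$. By Chebyshev's inequality there is a constant $h_0$ such that any sum of at most $m$ consecutive terms exceeds $h_0$ in absolute value with probability at most $1/8$.

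Choose a constant $k_0$ with $a(k_0)\le1/8$, and let $h_1=h_0+4Kk_0$. Write $U_{t,l}=U_{t+1}+\dots+U_{t+l}$. Discarding the first $k_0$ terms and using $\varphi(k_0)\le1/8$, we get
$$\Pr(|U_{t,l}|>h_1\mid G)\le1/4\qquad(l\le m,\ G\in\mathcal F_{-\infty}^t).$$
Condition further on the first $l\le m$ with $|U_{t,l}|>2h_1$, when there is one. The remaining sum is then at most $h_1$ in absolute value with probability at least $3/4$, and in that case $|U_{t,m}|>h_1$. Therefore
$$\Pr\big(\max_{l\le m}|U_{t,l}|>2h_1\mid G\big)\le1/3.$$
Put $h=2h_1+4K$. The first passage of $|U_{t,l}|$ above $ih$ overshoots by at most $4K$. Applying the last bound at that passage gives, by induction,
$$\Pr\big(\max_{l\le m}|U_{t,l}|>ih\mid G\big)\le3^{-i}.$$
Hence $\mathbb E[2^{|U_{t,l}|/h}\mid\mathcal F_{-\infty}^t]\le\sum_{i\ge0}2^{i+1}3^{-i}=6$ for $l\le m$. Iterating over the blocks gives $\mathbb E\,2^{|U_{0,n}|/h}\le6^{2p}$, and (B.4) applies. ∎

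We turn to large values. For $j\in[q]$ let $T_j=\{t\in[n]:|Z_t|>KR(j)\}$, so that $T_1\supseteq\dots\supseteq T_q$. The *level* $\ell_t$ of $t\in T_1$ is the largest $j$ with $t\in T_j$. Define
$$W=\sum_{t\in T_1}R(\ell_t).$$

**Lemma B.2.** *For every $G\in\mathcal F_{-\infty}^0$ of positive probability, $\mathbb E[W^{2p}\mid G]\le(Cp)^{2p}$.*

*Proof.* A *certificate* consists of times $0=t_0<t_1<\dots<t_N\le n$ and *charges* $j_1,\dots,j_N\in[q]$ such that $t_i\in T_{j_i}$ for $i\in[N]$ and the following separation condition holds:

- for $\star\in\{\varphi,\psi\}$: $t_i-t_{i-1}\ge d\tau_{j_i}$ for all $i\in[N]$;
- for $\star=\varphi'$: $t_i\ge d\tau_{j_i}$ for all $i\in[N]$, and $|t_i-t_{i'}|\ge d\tau_{\min(j_i,j_{i'})}$ for distinct $i,i'\in[N]$.

Its *value* is $\sum_ij_i$. Let $V$ be the largest value of a certificate, with $N=0$ allowed.

**Step 1: a large $W$ forces a large $V$.** We claim that
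$$\sum_{t\in T_1}(R(\ell_t)-1)\le2d(V+p).\tag{B.5}$$
Since $R-1\ge1/\tau_1$, this implies $W\le4d\tau_1(V+p)$. Note that $\tau_1$ is bounded in terms of $a_0$ and $r$.

For $\star\in\{\varphi,\psi\}$ we use a Vitali-type selection. Let $j(\ell)$ be the smallest maximizer of $j/\tau_j$ over $j\le\ell$. It is nondecreasing in $\ell$. Repeatedly select a remaining point $t\in T_1$ of highest level, give it charge $j=j(\ell_t)$, and delete all remaining points at distance less than $d\tau_j$ from it, including $t$.

One step deletes at most $2d\tau_j$ points. Each contributes at most $j/\tau_j$ to the left side of (B.5), so together they contribute at most $2dj$. Charges do not increase during the selection. Thus selected points with charges $j,j'$ are at least $d\tau_{\max(j,j')}$ apart. Removing the leftmost selected point loses charge at most $p$ and leaves a certificate. This proves (B.5).

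For $\star=\varphi'$ we use nested nets. Let $J_{q+1}=\{0\}$. For $j=q,\dots,1$, extend $J_{j+1}$ to a maximal set $J_j\subseteq T_j\cup\{0\}$ whose points are at least $d\tau_j$ apart. Maximality gives $|T_j|\le2d\tau_j|J_j|$. Give each $t\in J_1\setminus\{0\}$ the charge $\max\{j:t\in J_j\}$. This is a certificate, so
$$V\ge\sum_{j\le q}(|J_j|-1)\ge\sum_{j\le q}\frac{|T_j|}{2d\tau_j}-p=\frac1{2d}\sum_{t\in T_1}(R(\ell_t)-1)-p.$$

**Step 2: certificates are unlikely.** Fix $N$, charges $j_1,\dots,j_N$, and blocks $B_1,\dots,B_N$ in nondecreasing order. Let $H$ be the event that some certificate has these charges and has $t_i\in B_i$ for all $i\in[N]$. We claim that
$$\Pr(H\mid G)\le\prod_{i=1}^N3\eta e^{-\kappa j_i}.\tag{B.6}$$

For $\star\in\{\varphi,\psi\}$, put $\rho_0=0$. Let $\rho_i$ be the first $t\in B_i\cap T_{j_i}$ with $t\ge\rho_{i-1}+d\tau_{j_i}$, or $\infty$ if there is none. On $H$, induction gives $\rho_i\le t_i$, so $\rho_N<\infty$.

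The event $G\cap\{\rho_{i-1}=t\}$ belongs to $\mathcal F_{-\infty}^t$. On it, $\{\rho_i<\infty\}$ coincides with an event in $\mathcal F_{t+d\tau_{j_i}}^\infty$, whose probability is at most $\eta e^{-\kappa j_i}$ by (B.3). Under $\varphi$-mixing, conditioning adds at most $a(d\tau_{j_i})\le\eta e^{-\kappa j_i}$. Under $\psi$-mixing, it multiplies the probability by at most $2$. In both cases (B.6) follows by multiplying over $i$.

For $\star=\varphi'$, list the indices in a fixed order of nonincreasing charge. Consider deterministic times satisfying the order, block and separation constraints. Let $D_i$ be the distance from $t_i$ to the set consisting of $0$ and the times listed before $t_i$. Then $D_i\ge d\tau_{j_i}$. Put $E_i=\{|Z_{t_i}|>KR(j_i)\}$.

The intersection of $G$ with the events listed before $E_i$ has the form $A\cap B$, with $A\in\mathcal F_{-\infty}^{t_i-D_i}$ and $B\in\mathcal F_{t_i+D_i}^\infty$. The definition of $\varphi'$ therefore gives
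$$\Pr\Big(\bigcap_iE_i\,\Big|\,G\Big)\le\prod_i\big(\Pr(E_i)+a(D_i)\big).$$
We sum this over the times, beginning with the last one listed. Each factor depends only on its own time and those listed earlier. Once the earlier times are fixed, the constraint $t_1<\dots<t_N$ confines $t_i$ to a single gap determined by them and $0$. Within that gap, each value of $D_i$ occurs at most twice. By (B.2) and (B.3), the sum of the $i$-th factor over $t_i$ is at most
$$\eta e^{-\kappa j_i}+2\sum_{k\ge d\tau_{j_i}}a(k)\le3\eta e^{-\kappa j_i}.$$
This proves (B.6).

**Step 3: summation.** There are $\binom{N_0+N-1}{N}$ nondecreasing lists of $N$ blocks. Also $3\eta\sum_{j\ge1}e^{-\kappa j/2}\le6\eta/\kappa=1/2$. By (B.6),
$$\mathbb E[e^{\kappa V/2}\mid G]\le\sum_{N\ge0}\binom{N_0+N-1}{N}2^{-N}=2^{N_0}\le4^p.$$
Now apply (B.4) under $\Pr(\cdot\mid G)$ and use Step 1. ∎

*Proof of Theorem 3.* Since the $Z_t$ are centered,
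$$\|S_n\|_p\le\Big\|\sum_{t=1}^nU_t\Big\|_p+2\Big\|\sum_{t\in T_1\setminus T_q}|Z_t|\Big\|_p+2\Big\|\sum_{t\in T_q}|Z_t|\Big\|_p.$$
Lemma B.1 bounds the first term. For $t\in T_1\setminus T_q$, (3.1) gives $|Z_t|\le KR(\ell_t+1)\le2KR(\ell_t)$. The second sum is thus at most $2KW$, and Lemma B.2 bounds its norm by $Cp$.

For the third sum, let $b_i=2^iKR(p)$ for $i\ge0$, and define
$$y_i=\Big\lceil\frac{R(p)}p\,\#\{t\in[n]:|Z_t|>b_i\}\Big\rceil,\qquad\Gamma=\max_{i\geq0}2^iy_i^2.$$
If $y_i\ne0$, then $2^i\le\Gamma$ and $2^iy_i\le\sqrt{2^i\Gamma}$. Summing a geometric series gives
$$\sum_{t\in T_q}|Z_t|\le2Kp\sum_i2^iy_i\le8Kp\,\Gamma.$$
It remains to show that $\|\Gamma\|_p\le C$.

Let $W^{(t)}$ be $W$ computed from $Z_{t+1},\dots,Z_{t+n}$. If $t$ is the first time in $[n]$ with $|Z_t|>b_i$, then $y_i\le3+W^{(t)}/p$, because $R(p)\le2p$. If there is no such time, $y_i=0$. Lemma B.2, applied to the shifted sequence with $G=\{|Z_t|>b_i\}$, yields
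$$\mathbb Ey_i^{2p}\le\sum_{t=1}^n\mathbb E\Big[\mathbb I_{[|Z_t|>b_i]}\big(3+W^{(t)}/p\big)^{2p}\Big]\le C^p\sum_{t=1}^n\Pr(|Z_t|>b_i).$$
We have $\sum_i2^{ip}\mathbb I_{[|Z_t|>b_i]}\le2(|Z_t|/b_0)^p$, and the normalization gives $n\mu_p^p\le pR(p)^p$. Consequently
$$\mathbb E\Gamma^p\le\sum_i2^{ip}\,\mathbb Ey_i^{2p}\le\frac{2C^pn\mu_p^p}{b_0^p}\le2pC^p.$$
Since $(2p)^{1/p}\le2$, this completes the proof. ∎

## C Proof of Applications

Write $R=R_\star$.

### C.1 Proof of Corollary 4

For $0\le x\le p$ we have
$$\frac1{eR(2\vee x)}\le\sup_{2\le s\le p}\frac{e^{-x/s}}{R(s)}\le\frac1{R(2\vee x)}.\tag{C.1}$$
For the lower bound, take $s=2\vee x$. For the upper bound, monotonicity handles $s\ge2\vee x$. If $2\le s<x$, then (3.1) gives $e^{-x/s}/R(s)\le2(x/s)e^{-x/s}/R(x)\le1/R(x)$.

Suppose that $n\mathbb E|Z_1|^s\le\sigma^2$ for all $s\in[2,p]$. Then $\Lambda_\star(n,p)$ is at most $p$ times the supremum in (C.1), with $x=\log(p/\sigma^2)$. Equality holds when $Z_1$ takes each of the values $\pm1$ with probability $\sigma^2/(2n)$ and is zero otherwise. Part (b) now follows from (4.1).

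For (a), scale so that $\sqrt n\|Z_1\|_2+n^{1/p}\|Z_1\|_p=1$. Hölder's inequality gives $n\mathbb E|Z_1|^s\le1$ for $2\le s\le p$, so the upper bound follows with $\sigma^2=1$. The three-point law with $\sigma^2=1$ has $\sqrt n\|Z_1\|_2+n^{1/p}\|Z_1\|_p=2$ and gives the lower bound. ∎

### C.2 Proof of Corollary 5

Put $x=\log(n/p)\ge0$. By Theorems 2 and 3, it suffices to show that
$$\sup_{2\le s\le p}\frac{p\,e^{x/s}s^\theta}{R(s)}\asymp\Psi_\star(n,p).$$
The lower bound follows by taking $s=2$, and separately by using $e^{x/s}\ge1$. For the upper bound, $e^{x/s}\le e$ when $s\ge x$. If $s\le4$, then $e^{x/s}s^\theta\le4^\theta e^{x/2}$. If $4<s<x$, then $e^{x/s}s^\theta\le e^{x/4}x^\theta\le C_\theta e^{x/2}$. Finally, $R\ge1$ and $pe^{x/2}=\sqrt{np}$. ∎

### C.3 Proof of Corollary 6

Let $p=\log(1/\delta)$. The upper bound follows from Corollary 5 and $\Pr(|S_n|>e\|S_n\|_p)\le e^{-p}$.

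Monotonicity of $R$ gives $\Psi_\star(n,\lambda p')\le\lambda^{1+\theta}\Psi_\star(n,p')$ for $\lambda\ge1$ and $p'\geq2$. For $2\le p'\le n/2$, Corollary 5 therefore provides a sequence with
$$\|S_n\|_{p'}\ge c\Psi_\star(n,p'),\qquad\|S_n\|_{2p'}\le C\Psi_\star(n,p').$$
The Paley–Zygmund inequality, applied to $|S_n|^{p'}$, gives
$$\Pr\big(|S_n|\ge\tfrac12\|S_n\|_{p'}\big)\ge(1-2^{-p'})^2\Big(\frac{\|S_n\|_{p'}}{\|S_n\|_{2p'}}\Big)^{2p'}\ge e^{-C_1p'}$$
for a constant $C_1\ge2$. Take $\delta_0=e^{-2C_1}$ and $p'=p/C_1$. Then $2\le p'\le n/2$, the last probability is at least $\delta$, and $\Psi_\star(n,p')\ge C_1^{-1-\theta}\Psi_\star(n,p)$. Dividing by $n$ gives the lower bound. ∎
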